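# How fast can particle Gibbs sampling mix? A universal bound and the suboptimality of the perfect filter

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how far the conditional sequential Monte Carlo update of the particle Gibbs sampler can be improved by the choice of proposals and intermediate targets. Suppose that there are $N$ particles and $T$ steps, with multinomial resampling at every step and no backward sampling. We show that, on every model, the stationary probability of refreshing the first state is at most $(1-1/N)^{T/2}$. The same bound holds for the spectral gap if the law of that state has no atoms. The perfect filter, whose weights are constant, has gap $(1-1/N)^T$, and we show that it can be beaten. The exponent $T/2$ is attained asymptotically if the selection probabilities may be chosen from the whole population. For the unmodified algorithm we construct, for all large $N$ and $T/N$, a model with gap at least $(1-1/N)^{(1-c)T}$, where $c>0$ is a very small absolute constant. A related model makes an ordinary particle filter keep two ancestral lines alive for $N^{2-\varepsilon}$ generations. These two models are artificial and depend on $N$.

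*Keywords*: Coalescence; Conditional sequential Monte Carlo methods; Particle Gibbs sampler; Path degeneracy; Spectral gap

## 1. Introduction

Particle Markov chain Monte Carlo methods (Andrieu *et al.*, 2010) turn a sequential Monte Carlo (SMC) algorithm into a Markov kernel that preserves the target exactly. The user is free to choose the proposals and the intermediate targets. Much later work tries to bring these close to the *perfect filter*, in which all importance weights are constant (Guarniero *et al.*, 2017; Heng *et al.*, 2020).

For the particle independent Metropolis–Hastings (PIMH) sampler, the perfect filter gives independent draws even with one particle. The particle Gibbs (PG) sampler behaves differently. Under multinomial resampling the perfect filter has a Wright–Fisher genealogy, and its conditional SMC update has spectral gap

$$
\rho:=(1-1/N)^T. \tag{1}
$$

Fearnhead (2010) suggested that the efficiency of the PG sampler is governed by coalescence, and asked how this relates to the quality of the likelihood estimate.

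Unequal weights increase the chance that two particles choose the same parent. It is therefore natural to believe that no filter beats $\rho$, and that no genealogy lasts much longer than the neutral one. We prove a weaker form of the first statement for all models, and show that both beliefs are false. Throughout, resampling is multinomial at every step and there is no backward sampling.

(a) On every model, the first state is refreshed with stationary probability at most $\rho^{1/2}$. This probability is also bounded in terms of the PIMH acceptance rate (theorem 1).

(b) The power $\frac12$ is asymptotically exact if the selection probabilities may be chosen from the whole population (theorem 2).

(c) For large $N$ and $T/N$, the original algorithm has gap at least $\rho^{1-c}$ on a suitable model, with $c>0$ absolute. It then converges faster than with the perfect filter for the same target, by a factor exponential in $T/N$ (theorem 3).

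(d) On a suitable model, the unconditional SMC algorithm retains two ancestors for $N^{2-\varepsilon}$ generations with probability tending to 1 (theorem 4).

The difficulty in results (c) and (d) is that the weight of a particle depends only on its own path, so it cannot directly favour a family that has become rare. We overcome this by using the finiteness of the population. A short-lived particle of large weight can eliminate one class of particles while leaving the others almost unaffected, and this lets the system react to its own composition. The models that we build in this way depend on $N$ and are not meant for practical use.

Section 2 describes the algorithms and Section 3 the examples. The results are stated in Section 4 and discussed in Section 5. The proofs are in the appendices.

## 2. Conditional sequential Monte Carlo updates

### 2.1. Models

A *model* consists of an initial law $M_1$, Markov kernels $M_2,\ldots,M_T$ between standard Borel spaces and non-negative potentials $G_1,\ldots,G_T$. It defines

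$$
\gamma(\mathrm dx_{1:T})=M_1(\mathrm dx_1)G_1(x_1)\prod_{n=2}^T M_n(x_{n-1},\mathrm dx_n)G_n(x_n),\qquad \pi=\gamma/Z, \tag{2}
$$

where the total mass $Z$ is assumed positive and finite. The generic framework of Andrieu *et al.* (2010), section 4.1, is covered by letting the state at time $n$ be the whole path up to $n$, with $G_n$ the incremental weight. A choice of proposals and intermediate targets is thus a choice of model.

We call a step *neutral* if the particles do not move and the potential equals 1.

### 2.2. A sequential Monte Carlo algorithm

Let $N\ge2$. Each operation below is performed independently for $k=1,\ldots,N$.

*Step 1*: sample $X_1^k\sim M_1$ and give it mass $\omega_1^k=G_1(X_1^k)/N$.

*Step 2*: for $n=2,\ldots,T$, choose a parent $i$ with probability $p_{n-1}^i$, sample $X_n^k\sim M_n(X_{n-1}^i,\cdot)$ and set

$$
\omega_n^k=\frac{\omega_{n-1}^i\,G_n(X_n^k)}{Np_{n-1}^i}. \tag{3}
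$$

We write $\psi$ for the law of the resulting system, $\mathcal F_n$ for its history up to time $n$ and $\hat Z=\sum_k\omega_T^k$.

Under *standard selection*, $p_n^i\propto\omega_n^i$, with uniform probabilities if all the masses vanish. This is the algorithm of Andrieu *et al.* (2010) with multinomial resampling. In this case $\hat Z=\prod_n\bar G_n$, where $\bar G_n$ is the mean potential of the particles at time $n$.

Under *flexible selection*, $p_n$ is any $\mathcal F_n$-measurable probability vector that is positive wherever $\omega_n$ is positive.

### 2.3. The conditional update

Given the current path $x$, the update proceeds as follows.

*Step 1*: draw indices $b_1,\ldots,b_T$ independently and uniformly.

*Step 2*: run the SMC algorithm with particle $b_n$ at time $n$ frozen at $x_n$ and its parent fixed at $b_{n-1}$.

*Step 3*: choose $l$ with probability $\omega_T^l/\hat Z$ and return its ancestral path.

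Along a line with indices $b_{1:T}$ and states $x_{1:T}$, equation (3) gives

$$
\omega_T^{b_T}\prod_{n<T}p_n^{b_n}=N^{-T}\prod_{n\le T}G_n(x_n). \tag{4}
$$

The factors $p_n^{b_n}$ are those that $\psi$ attaches to the parent choices on this line. Hence, if $x\sim\pi$, the system $u$, the old index $k=b_T$ and the new index $l$ have joint law

$$
\psi(\mathrm du)\,\frac{\omega_T^k\,\omega_T^l}{Z\hat Z}. \tag{5}
$$

This is the extended target construction of Andrieu *et al.* (2010). Its symmetry shows that the update is $\pi$-reversible.

Write $k\nsim_n l$ if $k$ and $l$ have different ancestors at time $n$. The stationary probability that time $n$ is *refreshed* is

$$
r_n:=\Pr(k\nsim_n l)=\mathbb E_\psi\Big(\frac{\hat Z}{Z}D_n\Big),\qquad D_n:=\hat Z^{-2}\sum_{k\nsim_n l}\omega_T^k\omega_T^l, \tag{6}
$$

with $D_n=0$ if $\hat Z=0$. When time $n$ is not refreshed, $x_{1:n}$ is unchanged. For successive paths $X$ and $X'$ at stationarity, we define

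$$
\operatorname{gap}:=\inf_f\frac{\mathbb E[\{f(X)-f(X')\}^2]}{2\operatorname{var}_\pi(f)}. \tag{7}
$$

### 2.4. The perfect filter

The perfect filter proposes from the conditional laws of $\pi$ and has constant potentials. Its update keeps an initial segment of $x$, whose length is independent of $x$, and redraws the rest from the conditional law under $\pi$. The segment is empty with probability $\rho$. Thus $r_1=\rho$, and the gap equals $\rho$ for every target under which $X_1$ is not constant.

## 3. Examples

Each particle carries a label, 0 or 1, which is drawn with equal probabilities and then inherited. A state records the whole history of its ancestral line.

### 3.1. Balanced selection

Let $X_1$ consist of a label and an independent uniform variable, let $G_1=1$ and let all later steps be neutral. While both labels are present, give each label total selection probability $\frac12$, shared equally among its particles. Otherwise use standard selection.

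This example uses flexible selection. The remaining examples use standard selection only.

### 3.2. A switch

Suppose that some particles are *marked* and that a specified class of unmarked particles are *sources*. A *switch* with parameters $(\lambda,L,H_1,H_2)$ consists of two steps. In the first, each source turns into a *probe* with probability $\lambda/N$. In the second, no particle moves. The potentials are as follows.

| Step | Probe | Marked particle | Any other particle |
|---|---|---|---|
| First | $H_1$ | $L/N$ | 1 |
| Second | 0 | $H_2$ | 1 |

The switch *fires* if a probe appears. If it does not fire, the marked particles have a number of offspring of order $L$, and the second step gives weight back to them. If it fires, the probes take most of the offspring and are then discarded. For suitable parameters the unmarked particles survive this squeeze and the marked particles do not. The probability of firing depends on how common the sources are.

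### 3.3. A model with long-lived ancestors

Fix $\varepsilon\in(0,1)$ and put $T=\lfloor N^{2-\varepsilon}\rfloor$, $\eta=N^{-\varepsilon/10}$ and $L=\eta^{-3}$. The labels are drawn at time 1, with potential 1. The following cycle is then repeated, with fresh marks each time.

(a) Perform $\lfloor N\eta^3\rfloor$ neutral steps.

(b) Mark each particle with probability $\frac12$, with potential 1.

(c) Apply a switch with parameters $(4\log2,\,L,\,N^2/L,\,N^5)$, whose sources are the unmarked particles of label 1.

(d) Give potential $e^\eta$ to marked particles of label 1 and unmarked particles of label 0, and potential 1 to the rest.

An incomplete final cycle is replaced by neutral steps. After stage (c), with high probability, either all the selected particles are marked or none is. Each particle thus knows whether the switch fired, and stage (d) uses this to favour the label that is probably rarer.

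### 3.4. A model that beats the perfect filter

Fix $s=10^{-10}$ and $h=s^5$. The constants $\tau$ and $L$ will be large but independent of $N$, and the integers $m$ and $T_0$ are chosen in Appendix B.4.

The model starts with a *prefix* of $T_0$ steps. The first draws a uniform variable $U$, with potential 1, and the others are neutral.

The *core* follows, and does not depend on $U$. It draws the labels, with potential 1, and performs $2m$ cycles. Label 0 is *active* in the first $m$ cycles and label 1 in the last $m$. Each cycle uses fresh marks, and its sources are the unmarked particles of the active label.

(a) Perform $\lceil\tau N\rceil$ neutral steps.

(b) Mark each particle of the active label with probability $\frac12$. Give potential 2 to the active label and 1 to the other.

(c) Apply a switch with parameters $(2/s,\,L,\,L^2N,\,N/L)$.

(d) Perform $\lceil sN\rceil+1$ neutral steps.

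(e) Apply a switch with parameters $(L,\,L,\,L^2N,\,N/L)$.

(f) Give potential $1/s$ to marked particles and 1 to the rest.

The core ends with $\lceil mN\log(1/h)\rceil$ neutral steps and one step with potential $h^j$, where $j$ is the number of cycles in which the particle's line was marked.

The marked particles protect the active label against extinction. They usually pass stage (c) only if this label has frequency of order $s$, and stage (e) only if its unmarked members have died out. Stage (f) then restores the label to a frequency of order 1. We shall see that the cost of this device is of order $s^4$ per cycle, whereas its benefit is of order $s^{7/2}$.

## 4. General bounds and their sharpness

### 4.1. Two frozen paths

Let $\mathbb E_{x,x'}$ refer to the algorithm with standard selection in which two disjoint lines are frozen at $x$ and $x'$. The other $N-2$ particles are called *free*. Let $F(x,\mathrm dx')$ be the part of the conditional SMC kernel on which time 1 is refreshed. The following identities are known for standard selection (see Section 5.1).

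*Lemma 1.* For any model and any flexible selection rule,

$$
\mathbb E_\psi(\hat Z^2D_n\mid\mathcal F_{n-1})=(1-1/N)^{T-n+1}\,\mathbb E_\psi(\hat Z\mid\mathcal F_{n-1})^2. \tag{8}
$$

Under standard selection, for $\pi$-almost every $x$,

$$
F(x,\mathrm dx')=\rho\,\mathbb E_{x,x'}(Z/\hat Z)\,\pi(\mathrm dx'). \tag{9}
$$

### 4.2. A universal bound

Let $\alpha$ be the stationary acceptance rate of the PIMH sampler built from the same SMC algorithm. Thus $\alpha=\mathbb E\min(V,V')$, where $V$ and $V'$ are independent copies of $\hat Z/Z$ under $\psi$.

*Theorem 1.* For any model, any $N\ge2$ and standard or flexible selection,

(a) $r_n\le(1-1/N)^{(T-n+1)/2}$ for every $n$,

(b) $\operatorname{gap}\le r_1\le\rho^{1/2}$ if the law of $X_1$ under $\pi$ has no atoms, and

(c) $r_1^3\le2\rho\alpha$.

Summing part (a) shows that a stationary update refreshes at most $2N$ time indices on average. This also applies to the PG sampler, by conditioning on the parameter. In the setting of part (b), the number of particle moves per relaxation time satisfies

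$$
NT/\operatorname{gap}\ge NT\exp\{T/(2N)\}\ge eT^2/2,
$$

whatever the proposals and intermediate targets.

Part (c) answers one direction of Fearnhead's question: frequent refreshment forces frequent PIMH acceptance. The cube cannot be replaced by a smaller power, even with a larger constant. To see this, let $T=2$ and let a particle be good with probability $p$. Good particles have potentials $(1,1)$ and the others have potentials $(H,0)$. As $H\to\infty$, only the runs in which all initial particles are good contribute to $r_1$ and $\alpha$, so

$$
r_1\to p^{N-1}(1-1/N)^2,\qquad \alpha\to p^{2N-1}.
$$

For $N=2$ these limits are $p/4$ and $p^3$.

### 4.3. Sharpness under flexible selection

*Theorem 2.* There is an absolute constant $C$ such that, for all $N\ge2$ and $T\ge1$, the scheme of Section 3.1 satisfies

$$
\operatorname{gap}\ge\frac12\exp\Big\{-\frac T{2N}-\frac{CT}{N^2}-C\Big(\frac TN\Big)^{1/2}\Big\}.
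$$

In particular, its gap is $\rho^{1/2+o(1)}$ as $N\to\infty$ and $T/N\to\infty$.

### 4.4. The perfect filter is not optimal

Our main construction concerns the unmodified algorithm.

*Theorem 3.* There are absolute constants $c>0$ and $C$ with the following property. For all $N\ge C$ and $T\ge CN$, the model of Section 3.4 can be chosen to have $T$ steps and to satisfy, under standard selection,

$$
\operatorname{gap}\ge\rho^{1-c}.
$$

By Section 2.4, the perfect filter for the same target has gap $\rho$. In this range of $N$ and $T$, the best gap under standard selection, over all models whose first state has no atoms, therefore lies between $\rho^{1-c}$ and $\rho^{1/2}$. We have not tried to optimize $c$, and the value given by the proof is below $10^{-40}$.

### 4.5. Unconditional genealogies

Theorem 1 says that, under the extended target, two sampled lines typically merge within order $N$ generations. The corresponding statement under $\psi$ is false.

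*Theorem 4.* Fix $\varepsilon\in(0,1)$. For the model of Section 3.3, with standard selection and $T=\lfloor N^{2-\varepsilon}\rfloor$,

$$
\psi(D_1\ge4/9)\to1\qquad\text{as }N\to\infty.
$$

For the perfect filter, in contrast, $\mathbb E_\psi(D_1)=\rho$, which is about $\exp(-N^{1-\varepsilon})$. Such diversity always has a price. By equation (8), for any model and any $d,t>0$,

$$
\psi(D_1\ge d,\ \hat Z/Z\ge t\rho^{1/2})\le1/(dt^2).
$$

A run that keeps $D_1$ away from 0 for much longer than $N$ generations is therefore very likely to underestimate $Z$ severely.

## 5. Discussion and extensions

### 5.1. Connections to previous work

Chopin and Singh (2015) proved uniform ergodicity of the conditional SMC update. Lindsten *et al.* (2015), Del Moral *et al.* (2016) and Andrieu *et al.* (2018) showed that $N$ proportional to $T$ is sufficient under stability assumptions. The negative results that we know of concern particular classes, such as unbounded potentials (Andrieu *et al.*, 2018) or high dimensional product models (Finke and Thiery, 2023).

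For standard selection, identity (8) belongs to the second-moment analysis of Cérou *et al.* (2011) and underlies the variance estimator of Lee and Whiteley (2018). The representation through two frozen paths is due to Andrieu *et al.* (2018). Theorem 1 is a short consequence of these ideas, which we have not seen stated. Flexible selection extends the scheme of Chen (2010), whose scores depend on one path at a time. Finke *et al.* (2026) treat general resampling schemes in conditional SMC algorithms.

When the weights are bounded above and below, Jacob *et al.* (2015) bounded the expected time to a common ancestor by a multiple of $N\log N$. Koskela *et al.* (2020) gave conditions for convergence to Kingman's coalescent. The potentials in theorems 3 and 4 depend on $N$ and may vanish, so they are not covered by the uniform bounds that are usual in this literature.

### 5.2. Extensions

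Parts (a) and (b) of theorem 1 are specific to the algorithm studied here. They do not cover stratified or less frequent resampling. Nor do they cover backward sampling (Whiteley, 2010), which under strong mixing needs only $O(\log T)$ iterations with a sufficiently large fixed $N$ (Karjalainen *et al.*, 2023).

Two questions remain open. We have not determined the best exponent under standard selection, which theorems 1 and 3 place between $\frac12$ and $1-c$. We also do not know whether $N^{2+o(1)}$, or indeed any polynomial in $N$, bounds the time for which an unconditional filter can retain two ancestors.

## Appendix A: Runs with two frozen paths

In this appendix we work under $\mathbb E_{x,x'}$ for the core of Section 3.4, with $\pi(x)\pi(x')>0$. In particular, a frozen particle is never a probe.

### A.1. Neutral steps

Consider an inherited class of particles during consecutive neutral steps. Let $Y_0$ be its selection probability on entry, and $Y_n$ its fraction of the population at the $n$th step.

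*Lemma 2.*

(a) If the class contains exactly one frozen path, then $\mathbb E(Y_n)\le Y_0+n/N$ and $\mathbb E(1/Y_n)\le(1-1/N)^{-n}/Y_0$. Moreover, $Y_n$ converges in law to $\mathrm{Beta}(2,2)$ as $N\to\infty$ and $n/N\to\infty$, uniformly in $Y_0$.

(b) If it contains neither, then $\mathbb E(Y_n)=(1-2/N)^nY_0$ and $\Pr(Y_{n+1}>0)\le(1+3N/n)Y_0$.

*Proof.* In case (a), $NY_{n+1}$ is conditionally distributed as $1+\mathrm{Bin}(N-2,Y_n)$. This gives the first bound. The second follows from $\mathbb E[\{1+\mathrm{Bin}(N-2,y)\}^{-1}]\le1/\{(N-1)y\}$. For each fixed $j\ge1$,

$$
\mathbb E(Y_{n+1}^j\mid Y_n)=Y_n^j+\frac j{2N}\{(j+1)Y_n^{j-1}-(j+3)Y_n^j\}+O(N^{-2}).
$$

The moments of $\mathrm{Beta}(2,2)$ satisfy $(j+3)\mu_j=(j+1)\mu_{j-1}$. Induction on $j$ gives $|\mathbb E(Y_n^j)-\mu_j|\le C_j(e^{-2n/N}+1/N)$, which proves the convergence.

In case (b), $NY_{n+1}$ is conditionally $\mathrm{Bin}(N-2,Y_n)$, which gives the mean. Now trace the free particles backwards. The mean number of distinct parents of $j$ of them is

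$$
N\{1-(1-1/N)^j\}\le j-j(j-1)/(3N).
$$

Let $1+\nu_t$ be the expected number of free ancestors $t$ generations back. This sequence is non-increasing. While $\nu_t>0$, Jensen's inequality gives $\nu_{t+1}\le\nu_t-\nu_t^2/(3N)$, so $\nu_n\le3N/n$. Each free particle at the first step belongs to the class with probability $Y_0$, independently of the later genealogy. A union bound completes the proof. ∎

### A.2. The switch

In the rest of this appendix, $o(1)$ denotes a term that tends to 0 in probability when first $N\to\infty$ and then $L\to\infty$, with $s$ fixed.

*Lemma 3.* Consider either switch of Section 3.4. Let $a$ and $v$ be the selection probabilities of the sources and of the marked particles on entry. The following statements hold uniformly over the incoming configuration.

(a) The switch fails to fire with probability $e^{-\lambda a}+o(1)$.

(b) On that event, the product of its two mean potentials is $1+o(1)$, and the outgoing selection probabilities are $a+o(1)$ and $v+o(1)$.

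(c) Suppose that neither frozen path is marked. If the switch fires then, outside an event of probability $o(1)$, no marked particle remains and the product is $1-v+o(1)$.

In addition, for $1\le L\le N$ the expected product is at most $4+3\lambda L^2$.

*Proof.* Each free particle becomes a probe with probability $\lambda a/N$, which gives part (a).

Let $J$ be the number of probes and let $\bar G$ and $\bar G'$ be the two mean potentials. Then $\bar G\le1+L^2J$, which is bounded in probability for fixed $L$. At the first step, the marked particles form a fraction $\hat v=v+o(1)$ and the remaining sources a fraction $a+o(1)$.

A class of potential 1 with fraction $y$ at the first step has fraction $y/\bar G+O_p(N^{-1/2})$ at the second. It therefore contributes $y+o(1)$ to $\bar G\bar G'$. The number $B$ of marked particles at the second step is the number of marked frozen paths plus a $\mathrm{Bin}\{N-2,\hat vL/(N\bar G)\}$ variable. Thus

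$$
\bar G\bar G'=1-v+\bar GB/L+o(1).
$$

If $J=0$ then $\bar G\le1$, so $\bar GB/L$ has conditional mean $v+o(1)$ and conditional variance at most $1/L$. The outgoing selection probabilities are the class contributions divided by their sum, and part (b) follows.

If $J\ge1$ then $\bar G\ge L^2$. With no marked frozen path, the conditional mean of $B$ is then at most $1/L$, which gives part (c).

Finally, $\bar G'\le1+B/L$, and $B$ always has conditional mean at most $2+L/\bar G$. Hence $\mathbb E(\bar G\bar G')\le3\mathbb E(\bar G)+1\le4+3\lambda L^2$. ∎

### A.3. One cycle

Let $\Gamma$ be the product of the mean potentials over one cycle.

*Lemma 4.* There are absolute constants $\tau$, $L$ and $N_0$ such that the following holds for $N\ge N_0$. If $x$ and $x'$ have different labels then, conditionally on any history before the cycle, the expectation of $1/\Gamma$ is at least

(a) $f_0:=1-25s^4$ if the frozen path with the active label is unmarked in that cycle, and

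(b) $f_1:=s^2/400$ if it is marked.

*Proof.* Condition on the fraction $p$ of the active label at the end of stage (a). All $o(1)$-terms are uniform for $p$ in compact subsets of $(0,1)$. Stage (b) has mean potential $1+p+o(1)$, and leaves both $a$ and $v$ equal to $p/(1+p)+o(1)$.

We use the following consequence of the Cauchy–Schwarz inequality. If $Y\ge0$ and $\Gamma\le Y+o(1)$ on an event $E$, then

$$
\mathbb E(1/\Gamma)\ge\frac{\{\Pr(E)-o(1)\}^2}{\mathbb E(Y)+o(1)}. \tag{10}
$$

*The unmarked case.* If the first switch fires, it removes the marks and contributes $1/(1+p)+o(1)$. The remaining stages contribute $1+o(1)$, so $\Gamma=1+o(1)$.

The first switch fails to fire with probability at most $e^{-p/s}+o(1)$. This probability is bounded away from 0, and we now condition on that event. Let $a'$ and $v'$ be the fractions of sources and of marked particles at the end of stage (d).

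The sources contain one frozen path, so $1/a'$ is bounded in probability by lemma 2(a). The second switch, for which $\lambda=L$, therefore fires with probability $1-o(1)$. Hence $\Gamma=(1+p)(1-v')+o(1)$. By lemma 2(b),

$$
\mathbb E\{(1+p)(1-v')\}=1+p-pe^{-2s}+o(1)\le1+2sp+o(1).
$$

Applying inequality (10) and combining the two events gives

$$
\mathbb E(1/\Gamma\mid p)\ge1-2sp\,e^{-p/s}-o(1). \tag{11}
$$

*The marked case.* Suppose that $p\le s/8$. The first switch fails to fire with probability at least $e^{-1/4}-o(1)$. Condition on this event.

The sources now contain no frozen path. By lemma 2(b), they die out during stage (d) with probability at least $1-4p/s-o(1)\ge\frac12-o(1)$. The second switch then cannot fire, and

$$
\Gamma\le(1+p)(1+v'/s)+o(1).
$$

By lemma 2(a), $\mathbb E(v')\le p+s+o(1)$. The leading term on the right therefore has mean at most $\frac98\cdot\frac{17}8+o(1)$, which is eventually below 2.4. Since $e^{-1/4}/(4\times2.4)>1/13$, inequality (10) gives

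$$
\mathbb E(1/\Gamma\mid p)\ge\tfrac1{13}-o(1),\qquad p\le s/8. \tag{12}
$$

*Averaging over $p$.* We have

$$
\int_0^1 6p(1-p)\,2sp\,e^{-p/s}\,\mathrm dp\le24s^4,\qquad
\frac1{13}\int_0^{s/8}6p(1-p)\,\mathrm dp>\frac{s^2}{310}.
$$

Both bounds leave room to spare. Choose a compact subinterval of $(0,1)$ carrying enough of the $\mathrm{Beta}(2,2)$ mass. Next choose $L$ so that the errors in inequalities (11) and (12) are sufficiently small on this interval for all large $N$. Finally choose $\tau$ and $N_0$ by lemma 2(a). ∎

## Appendix B: Proofs

### B.1. Proof of lemma 1

Let $h_j(x)$ be the expectation of $\prod_{t>j}G_t(X_t)$ under the kernels $M_t$, given $X_j=x$. Put $m_j^k=\omega_j^kh_j(X_j^k)$. Given $\mathcal F_{j-1}$, the particles at time $j$ and their parents are independent across $k$, and equation (3) gives

$$
\mathbb E_\psi(m_j^k\,\mathbb I\{k\text{ has parent }i\}\mid\mathcal F_{j-1})=m_{j-1}^i/N.
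$$

Thus $\sum_km_j^k$ is a martingale with mean $Z$ and final value $\hat Z$.

For $j\ge n$, let $S_j=\sum m_j^km_j^l$, the sum being over ordered pairs with different ancestors at time $n$. There are $N(N-1)$ ordered pairs of distinct indices, so

$$
\mathbb E_\psi(S_j\mid\mathcal F_{j-1})=(1-1/N)S_{j-1},\qquad j>n,
$$

$$
\mathbb E_\psi(S_n\mid\mathcal F_{n-1})=(1-1/N)\,\mathbb E_\psi(\hat Z\mid\mathcal F_{n-1})^2.
$$

Since $S_T=\hat Z^2D_n$, this proves equation (8).

For equation (9), apply identity (4) to both lines in expression (5). There are $\{N(N-1)\}^T$ ordered pairs of disjoint index sequences. Standard selection is symmetric in the indices, so each pair contributes $N^{-2T}\gamma(\mathrm dx)\gamma(\mathrm dx')\mathbb E_{x,x'}\{1/(Z\hat Z)\}$. Summing these contributions gives the result. ∎

### B.2. Proof of theorem 1

Write $V=\hat Z/Z$. Since $D_n^2\le D_n$, equation (8) gives

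$$
\mathbb E_\psi(VD_n\mid\mathcal F_{n-1})\le\mathbb E_\psi(V^2D_n\mid\mathcal F_{n-1})^{1/2}
=(1-1/N)^{(T-n+1)/2}\,\mathbb E_\psi(V\mid\mathcal F_{n-1}).
$$

Taking expectations proves part (a).

For part (b), partition the range of $X_1$ into $2j$ cells of equal probability. Let $f$ equal 1 on a uniformly chosen set of $j$ cells and $-1$ on the others. Then $\operatorname{var}_\pi(f)=1$, and two distinct cells have opposite signs with probability $j/(2j-1)$. The ratio in definition (7), averaged over $f$, is therefore at most $2jr_1/(2j-1)$. Let $j\to\infty$.

For part (c), let $(V,D)$ and $(V',D')$ be independent copies of $(V,D_1)$. With $0/0=0$, the Cauchy–Schwarz inequality gives

$$
r_1^4=\{\mathbb E(VDV'D')\}^2\le\mathbb E\Big(\frac{VV'}{V+V'}\Big)\,\mathbb E\{VV'(V+V')DD'\}\le\alpha\cdot2\rho r_1.\qquad∎
$$

### B.3. Proof of theorem 2

Here $Z=1$. Let $a$ and $b$ be the final masses of the two labels, and let $r$ be the probability that the update changes the label. By symmetry and expression (5),

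$$
r=\mathbb E_\psi\{2ab/(a+b)\}\ge\mathbb E_\psi\min(a,b).
$$

The uniform variable is either kept or redrawn independently, and it is redrawn whenever the label changes. The non-trivial eigenvalues are therefore $1-2r$ and a number no larger than $1-r$. Hence $\operatorname{gap}\ge r$.

While both labels are present, the number of particles of label 1 in the next generation is $\mathrm{Bin}(N,\frac12)$. Let $\xi_1,\ldots,\xi_T$ be independent copies of $2\,\mathrm{Bin}(N,\frac12)/N-1$. By equation (3), $\min(a,b)$ has the law of

$$
\frac12\min\Big\{\prod_n(1+\xi_n),\prod_n(1-\xi_n)\Big\}
=\frac12\prod_n(1-\xi_n^2)^{1/2}\exp\Big\{-\Big|\sum_n\operatorname{artanh}(\xi_n)\Big|\Big\},
$$

the right-hand side being 0 if some $|\xi_n|=1$.

Put $\kappa=\mathbb E\{(1-\xi_1^2)^{1/2}\}$. We have $\mathbb E(\xi_1^2)=1/N$, $\mathbb E(\xi_1^4)\le3/N^2$ and $(1-t)^{1/2}\ge1-t/2-t^2/2\ge1-t$ on $[0,1]$. It follows that $\kappa\ge\frac12$ and $\kappa\ge\exp\{-1/(2N)-C/N^2\}$.

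Tilt the law of each $\xi_n$ by $(1-\xi_n^2)^{1/2}/\kappa$. The variables $\operatorname{artanh}(\xi_n)$ are then independent and symmetric. Their variance is at most $C^2/N$, because $(1-t^2)^{1/2}\operatorname{artanh}^2(t)/t^2$ is bounded on $(-1,1)$. Jensen's inequality now gives

$$
r\ge\tfrac12\kappa^T\exp\{-C(T/N)^{1/2}\}.
$$

The last assertion of the theorem follows on combining this with theorem 1(b). ∎

### B.4. Proof of theorem 3

Fix $\tau$ and $L$ as in lemma 4. Take $N$ so large that $N\ge\max(N_0,L,2/s)$ and

$$
u:=\{1-2/(sN)\}(1-L/N)\ge1-s^4.
$$

The constants $C_1,C_2,\ldots$ below are absolute. The core has length $T_1\le C_1mN$. Until step 3 we consider the core alone, with kernel $Q$, refreshing part $F$ and $\rho_1=(1-1/N)^{T_1}$.

*Step 1: the refreshment probability of the core.* A path of positive mass never becomes a probe, so it is determined by its label and the set of cycles in which it is marked. A path with $j$ marks has

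$$
\gamma(x)=\tfrac12u^{m-j}(h/s)^j.
$$

Consequently $Z=(u+s^4)^m$ and $1\le Z\le(1+s^4)^m$.

Suppose that $x$ and $x'$ have labels 0 and 1 and that each has $j$ marks. The particles with any other number of marks form a class with no frozen path. By lemma 2(b), given the history at the end of the last cycle, the final mean potential has expectation at most

$$
h^j+(1-2/N)^{mN\log(1/h)}\le2h^j.
$$

Apply Jensen's inequality to this factor, and then lemma 4 to the $2m$ cycles in reverse order. This gives

$$
\mathbb E_{x,x'}(1/\hat Z)\ge\frac{f_0^{2(m-j)}f_1^{2j}}{2h^j}.
$$

Let $r$ be the stationary probability that the first step of the core is refreshed. Sum equation (9) over these pairs of paths. Since $h^{1/2}/s=s^{3/2}$, we obtain

$$
\frac r{\rho_1}\ge\frac1{8Z}\sum_{j=0}^m\Big\{\binom mj(uf_0)^{m-j}(s^{3/2}f_1)^j\Big\}^2
\ge\frac{(uf_0+s^{3/2}f_1)^{2m}}{8(m+1)Z},
$$

where the last step is the Cauchy–Schwarz inequality. Now $uf_0\ge1-26s^4$ and $s^{3/2}f_1=s^{7/2}/400=250s^4$. Therefore

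$$
r\ge\rho_1\,\frac{(1+s^4)^m}{8(m+1)}. \tag{13}
$$

*Step 2: a crude minorization.* Outside the switches, the only potentials exceeding 1 occur in stages (b) and (f), where they are at most 2 and $1/s$. The last assertion of lemma 3 then gives $\mathbb E_{x,x'}(\hat Z)\le e^{C_2m}$ for all paths $x$ and $x'$ of positive mass. By equation (9), Jensen's inequality, $Z\ge1$ and $\rho_1\ge e^{-2C_1m}$,

$$
Q(x,\cdot)\ge F(x,\cdot)\ge\delta\,\pi(\cdot),\qquad\delta:=e^{-C_3m}. \tag{14}
$$

Thus $Q$ has gap at least $\delta$, and $r\ge\delta$.

*Step 3: adding the prefix.* The parent choices in the prefix are uniform and independent of the evolution of the core. If the first step of the core is refreshed, then $U$ is redrawn with probability $\zeta=(1-1/N)^{T_0}$. In all other cases $U$ is kept.

The full kernel therefore acts as $Q$ on functions of the core path. On their orthogonal complement, which consists of the functions centred in $U$, it acts as $Q-\zeta F$ in the core variable.

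The operator $F$ is self-adjoint and sub-Markovian, so it has norm at most 1 on $L^2(\pi)$. Also $\langle1,F1\rangle=r$. Write a function of the core path as $g=\bar g+g_0$, where $\bar g=\pi(g)$. Then

$$
\begin{aligned}
\langle g,(I-Q+\zeta F)g\rangle
&\ge\delta\|g_0\|^2+\zeta\,(r\bar g^2-2|\bar g|\,\|g_0\|-\|g_0\|^2)\\
&\ge\tfrac12\zeta r\,\bar g^2+(\delta-\zeta-2\zeta/r)\,\|g_0\|^2.
\end{aligned}
$$

If $\zeta\le\delta^2/6$, the last coefficient is at least $\delta/2$, and the full kernel has gap at least $\zeta r/2$. This condition holds when $T_0\ge C_4mN$.

Given $T$, choose $m=\lfloor T/\{(C_1+C_4)N\}\rfloor$ and $T_0=T-T_1$. Since $\zeta\rho_1=\rho$, inequality (13) yields

$$
\operatorname{gap}\ge\rho\,\frac{(1+s^4)^m}{16(m+1)}.
$$

For a small absolute $c>0$ and all sufficiently large $T/N$, the last fraction is at least $e^{2cT/N}\ge\rho^{-c}$. ∎

### B.5. Proof of theorem 4

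Call a probability *negligible* if it is $O(N^{-j})$ for every $j$. Let $q$ be the selection probability of label 1 at the start of a cycle, and put $y=\log\{q/(1-q)\}$. We first analyse one cycle with $|y|\le\frac12$.

Each neutral step changes the fraction of label 1 by a centred average of $N$ conditionally independent Bernoulli variables. By the Azuma–Hoeffding inequality, stage (a) changes it by more than $\eta^{5/4}$ with negligible probability. Outside another event of negligible probability, the following statements hold at the first step of the switch:

- the number $J$ of probes is at most $\log N$;
- the marked and unmarked particles of label 1 each form a fraction $q/2+O(\eta^{5/4})$;
- those of label 0 each form a fraction $(1-q)/2+O(\eta^{5/4})$.

Moreover $\Pr(J=0)=4^{-q}+o(1)$.

Suppose that $J=0$. At the second step, the numbers of marked particles of the two labels are binomial, with means at least $L/9$ and in the ratio $e^y\{1+O(\eta^{5/4})\}$. Since $L\eta^{5/2}=\eta^{-1/2}$, Chernoff's bound shows that a relative deviation exceeding $\eta^{5/4}$ has negligible probability. The marked particles now have potential $N^5$. Hence all the parents chosen in stage (d) are marked, except with probability at most $N^{-3}$.

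Suppose instead that $1\le J\le\log N$. The marked particles have total potential at most $L$, and a probe has potential $N^2/L$. A marked particle is therefore selected with total probability at most $L^2/N$. The numbers of unmarked non-probe particles of the two labels have means at least $L/(18\log N)$, again in the ratio $e^y\{1+O(\eta^{5/4})\}$. The same concentration bound applies to them.

The sampling error in stage (d) exceeds $\eta^{5/4}$ with negligible probability. Thus, outside a *failure* event of probability at most $2L^2/N$, the cycle changes $y$ by

$$
\Delta=\eta\,(2\,\mathbb I\{J=0\}-1)+O(\eta^{5/4}).
$$

There are at most $N^{1-\varepsilon}\eta^{-3}$ cycles. The probability of a failure before $|y|$ exceeds $\frac12$ is therefore at most $2N^{-\varepsilon}\eta^{-9}=2N^{-\varepsilon/10}$.

On the first failure, set $\Delta=0$ and stop the process. For large $N$ we have $|\Delta|\le2\eta$. When $\frac14\le|y|\le\frac12$, the conditional mean of $\Delta$ is $\eta\{2\cdot4^{-q}-1+o(1)\}$, which points towards 0 and has modulus at least $\eta/20$. By Hoeffding's lemma, $\exp\{|y|/(40\eta)\}$ is a supermartingale in this region. An excursion that enters the region thus passes $|y|=\frac12$ with probability at most

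$$
\exp\{-(\tfrac14-2\eta)/(40\eta)\}.
$$

This is negligible, and there are fewer than $N^2$ excursions.

Initially $y\to0$ in probability, and the final neutral steps change $q$ by $o(1)$ in probability. Hence, with probability tending to 1, each label holds at least a third of the mass at time $T$. Particles with different labels have different ancestors at time 1, so on this event $D_1\ge2\cdot\frac13\cdot\frac23=\frac49$. ∎
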